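# SHORT PROOFS OF THE STATISTICAL MINIMAX THEOREM AND OF THE EXISTENCE OF MAXIMIN SPARSE PRIORS

Claude

*Autonomous unpublished manuscript*

We give a short and self-contained proof of the statistical minimax theorem of Delatte (2026). The usual argument makes the set of decision rules compact and then applies an abstract minimax theorem. We show that neither step is needed. Once a squared Hilbert norm is added to the average risk, the parallelogram law forces nearly optimal rules to form a Cauchy sequence, and the limit is Γ-minimax. The proof allows infinite risks and improper priors, and it removes a separability assumption. We also give a direct proof of the main application in that paper, the existence of proper maximin sparse priors in the normal mean problem under $L^p$ loss for every $p\in[1,+\infty)$. This second proof uses no saddle point, no truncation of decision rules, and no uniqueness theorem for minimax estimators.

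## 1 Introduction

In a statistical game, Nature selects a prior $\pi$ from a set $\Gamma$, the Statistician selects a decision rule $\delta$ from a set $\Delta$, and the Statistician pays the average risk

$$B(\delta,\pi):=\int_\Theta\int_{\mathcal X}\int_{\mathcal A}\ell(a,\theta)\,d\delta(x,a)\,dP_\theta(x)\,d\pi(\theta).$$

By playing $\pi$, Nature secures the Bayes risk $B_\Delta(\pi):=\inf_{\delta\in\Delta}B(\delta,\pi)$. A prior is maximin if it attains

$$V:=\sup_{\pi\in\Gamma}B_\Delta(\pi).$$

Two questions arise: whether a single rule holds every prior down to $V$, and whether a maximin prior exists. Delatte (2026) has a main result on each. Proposition 2.7 in that paper is a general statistical minimax theorem for dominated models with compact action spaces. Proposition 4.13 and Corollary 4.14 establish maximin priors over the non-tight class of sparse priors in the normal mean problem under $L^p$ loss, extending the case $p=2$ of Bickel and Collins (1983). We prove both results at full strength. Our conventions, and the textbook facts of measure theory that we take for granted, are stated in Appendix A.

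The existing proof of the first result follows Le Cam (1955) and Brown (1974) – see also Strasser (1985) and Johnstone (2019). Decision rules are identified with bilinear functionals, and the Banach–Alaoglu theorem makes them a compact set. A separability assumption makes this set metrizable, Fatou's lemma gives the semi-continuity of the average risk, and the minimax theorem of Kneser (1952) is then invoked. Elementary proofs of abstract minimax theorems are available – see Nikaidô (1959), Komiya (1988), or Calder (2025) – but they assume compactness, so they leave the earlier steps in place. Other routes go through convex compactness in Žitković (2010), finitely additive measures in Cassese (2021), or nonstandard analysis in Duanmu, Roy, and Schrittesser (2022). In Section 2, we view the rules as points of an $L^2$ space, where Lemma 2.1 shows that $\Delta$ is complete. A single penalization argument then gives, in Proposition 2.2, both the inf-sup equality and a Γ-minimax rule. It involves no compactness of $\Delta$, no separation or fixed point theorem, and no reduction to finitely many priors. The minimax theorem follows in Proposition 2.3.

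The existing proof of the second result extends the Bayes risk to subprobability measures and shows by truncating decision rules that the extension is vaguely upper semi-continuous. To exclude a loss of mass, it applies the minimax theorem to an auxiliary game. It then uses two facts quoted without proof: the rule $x\mapsto x$ is the only minimax rule under $L^p$ loss, and it is not Bayes for any non-zero finite measure. In Section 3, we keep the same extension but optimize the action separately at each observation. Semi-continuity then reduces to Fatou's lemma. In Proposition 3.3, the same formula shows that Nature strictly gains by placing any unused mass on a wide Gaussian, and existence follows. This argument is independent of Section 2.

The individual devices we use are classical and are credited after each proof. The contribution lies in combining them so that the heavier steps above disappear.

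## 2 From the parallelogram law to statistical minimax theorems

Throughout this section, $\mathcal A$ is a compact metric space and the family $\{P_\theta:\theta\in\Theta\}$ is dominated by a σ-finite measure $P_0$. The regular problems of Delatte (2026) are those for which, in addition, $L^1(\mathcal X,P_0)$ is separable. We fix a non-empty set of rules $\Delta\subseteq\mathcal D$ and a non-empty set of priors $\Gamma\subseteq\mathcal M_+(\Theta)$, and we assume that:

**(A1)** $\Delta$ is convex and closed for the regular topology;

**(A2)** $\Gamma$ is convex;

**(A3)** $\ell(\cdot,\theta)\colon\mathcal A\to[0,+\infty]$ is lower semi-continuous for every $\theta\in\Theta$.

### 2.1 A Hilbert norm on decision rules

Let $Q$ be a probability measure with the same null sets as $P_0$, and let $\{c_k\}_{k\ge1}$ be dense in the unit ball of $C(\mathcal A)$. To a rule $\delta$ we associate the function $(k,x)\mapsto\int_{\mathcal A}c_k(a)\,d\delta(x,a)$. We view it as an element of the $L^2$ space of the probability measure $(\sum_k2^{-k}\mathfrak d_k)\otimes Q$, so that

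$$\|\delta\|^2=\sum_{k\ge1}2^{-k}\int_{\mathcal X}\Big(\int_{\mathcal A}c_k(a)\,d\delta(x,a)\Big)^2dQ(x)\le1 .$$

The association is affine, and $\|\delta-\delta'\|$ denotes the distance in this space.

**Lemma 2.1.** *Every Cauchy sequence in $\Delta$ converges in norm to a rule in $\Delta$. Moreover, if $\|\delta_n-\delta\|\to0$, then $B(\delta,\pi)\le\liminf_nB(\delta_n,\pi)$ for every prior $\pi$.*

*Proof.* A Cauchy sequence $\{\delta_n\}$ converges in $L^2$, and almost everywhere along a subsequence. Along this subsequence and for $x$ outside a $P_0$-null set, $\int c(a)\,d\delta_n(x,a)$ thus converges for every $c=c_k$, hence by density for every $c\in C(\mathcal A)$. By the Riesz representation theorem, $\delta_n(x,\cdot)$ converges weakly to a probability measure $\delta(x,\cdot)$. Put $\delta=\delta_1$ on the null set. The map $x\mapsto\int c(a)\,d\delta(x,a)$ is measurable for every $c\in C(\mathcal A)$, so $\delta$ is a rule, and it represents the $L^2$ limit. By dominated convergence, the subsequence converges to $\delta$ in the regular topology. Hence $\delta\in\Delta$ by (A1).

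For the second claim, pass to a subsequence along which $B(\delta_n,\pi)$ tends to its inferior limit. As above, along a further subsequence, $\delta_n(x,\cdot)\to\delta(x,\cdot)$ weakly for $P_0$-a.e. $x$. For these $x$ and all $\theta$, (A3) and the Portmanteau lemma give

$$\int_{\mathcal A}\ell(a,\theta)\,d\delta(x,a)\le\liminf_n\int_{\mathcal A}\ell(a,\theta)\,d\delta_n(x,a).$$

We conclude by Fatou's lemma, applied to $P_\theta$ and then to $\pi$. □

### 2.2 The inf-sup theorem by quadratic penalization

**Proposition 2.2** (Inf-Sup Theorem)**.** *There is a rule $\delta^*\in\Delta$ such that $B(\delta^*,\pi)\le V$ for all $\pi\in\Gamma$. Consequently,*

$$\sup_{\pi\in\Gamma}B(\delta^*,\pi)=\inf_{\delta\in\Delta}\sup_{\pi\in\Gamma}B(\delta,\pi)=\sup_{\pi\in\Gamma}\inf_{\delta\in\Delta}B(\delta,\pi).$$

*Proof.* Since $\sup\inf\le\inf\sup$ always holds, only the first claim needs proof, and we may assume $V<+\infty$. Consider the set of functions on $\Delta$

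$$H:=\{t\,(B(\cdot,\pi)-V):t>0,\ \pi\in\Gamma\}.$$

By (A2), $H$ is stable under sums and positive multiples. Each $h\in H$ is affine with values in $(-\infty,+\infty]$, is bounded below, and satisfies $\inf_\Delta h\le0$. Hence

$$g(h):=\inf_{\delta\in\Delta}\big(\|\delta\|^2+h(\delta)\big)\qquad\text{and}\qquad M:=\sup_{h\in H}g(h)$$

are real numbers not exceeding $1$. Choose $h_n\in H$ with $g(h_n)\ge M-n^{-2}$, define the excess

$$e_n(\delta):=\|\delta\|^2+h_n(\delta)-g(h_n)\ge0,$$

and choose $\delta_n\in\Delta$ with $e_n(\delta_n)\le n^{-2}$. By the parallelogram law, the value of $e_n$ at the midpoint of $\delta,\delta'\in\Delta$ is $\frac12e_n(\delta)+\frac12e_n(\delta')-\frac14\|\delta-\delta'\|^2$. This value is non-negative, and so

$$\|\delta-\delta'\|^2\le2e_n(\delta)+2e_n(\delta').\tag{2.2.1}$$

We first show that $\{\delta_n\}$ converges. For $m\ge n$,

$$\inf_\Delta\,(e_n+e_m)=2g\Big(\frac{h_n+h_m}2\Big)-g(h_n)-g(h_m)\le2n^{-2},$$

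so some $\zeta\in\Delta$ has $e_n(\zeta)+e_m(\zeta)\le3n^{-2}$. By (2.2.1), both $\delta_n$ and $\delta_m$ lie within $3/n$ of $\zeta$. The sequence is therefore Cauchy, and Lemma 2.1 provides a limit $\delta^*\in\Delta$.

Now fix $\pi\in\Gamma$ and let $h:=B(\cdot,\pi)-V$. We have

$$\inf_\Delta\,(e_n+h/n)=g(h_n+h/n)-g(h_n)\le n^{-2},$$

so some $\zeta_n\in\Delta$ satisfies

$$e_n(\zeta_n)+h(\zeta_n)/n\le2n^{-2}.\tag{2.2.2}$$

Since $h\ge-V$, (2.2.2) gives $e_n(\zeta_n)\to0$. Then $\|\zeta_n-\delta_n\|\to0$ by (2.2.1), and so $\zeta_n\to\delta^*$. Since $e_n\ge0$, (2.2.2) also gives $B(\zeta_n,\pi)\le V+2/n$. Lemma 2.1 now yields $B(\delta^*,\pi)\le V$. □

*Reference.* The statement is Proposition 2.3 in Delatte (2026) and goes back to Le Cam (1955). The closest argument we know is the saddle point proof in Chapter VI of Ekeland and Temam (1976). It also adds a strictly convex term and perturbs the strategy of the maximizing player, but it relies on weak compactness and needs a further limit to remove the added term. For perturbations of this kind in statistical games, see Grünwald and Dawid (2004). The cone $H$ appears, with a different use, in the proof of Theorem 1 in Cassese (2021). Inequality (2.2.1) is the device behind the projection theorem in Hilbert spaces. Replacing compactness by convexity and completeness is familiar from Delbaen and Schachermayer (1994) and Žitković (2010). Almost everywhere weak convergence of kernels, as in Lemma 2.1, is a standard tool for Young measures – see Balder (2000).

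### 2.3 The statistical minimax theorem

The next statement is Proposition 2.7 in Delatte (2026), without the separability of $L^1(\mathcal X,P_0)$.

**Proposition 2.3** (Statistical Minimax Theorem)**.** *Assume (A1)–(A3) and give $\Gamma$ a metrizable topology. Assume that some maximizing sequence for $B_\Delta$ has a subsequence with a limit $\pi^*\in\Gamma$ at which $B_\Delta$ is upper semi-continuous. Then $\pi^*$ is maximin, and there is a Γ-minimax rule $\delta^*\in\Delta$ with*

$$B(\delta^*,\pi^*)=\min_{\delta\in\Delta}\sup_{\pi\in\Gamma}B(\delta,\pi)=\max_{\pi\in\Gamma}\inf_{\delta\in\Delta}B(\delta,\pi).$$

*Moreover, $B(\delta^*,\pi)\le B(\delta^*,\pi^*)\le B(\delta,\pi^*)$ for all $\delta\in\Delta$ and all $\pi\in\Gamma$.*

*Proof.* Along the subsequence, $V=\lim_nB_\Delta(\pi_n)\le B_\Delta(\pi^*)\le V$, so $\pi^*$ is maximin. With $\delta^*$ from Proposition 2.2, we get $B(\delta^*,\pi)\le V\le B(\delta,\pi^*)$ for all $\delta\in\Delta$ and all $\pi\in\Gamma$. Taking $\delta=\delta^*$ and $\pi=\pi^*$ gives $B(\delta^*,\pi^*)=V$, and all the claims follow. □

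**Remark 2.1.** The penalty $\|\delta\|^2$ never has to be sent to zero, because Nature can scale her payoff freely within $H$. The proofs also use no structure on $\Theta$ beyond what is needed to define $B$.

## 3 Application: maximin sparse priors in the normal mean problem

Fix $p\in[1,+\infty)$. We now take $\Theta=\mathcal X=\mathbb R$, $P_\theta=N(\theta,1)$, $\mathcal A=\mathbb R\cup\{\infty\}$, and $\Delta=\mathcal D$. The loss is $\ell_p(a,\theta)=|a-\theta|^p$, with $\ell_p(\infty,\theta)=+\infty$. For $\varepsilon\in(0,1)$, the class of sparse priors and its enlargement to subprobability measures are

$$\Gamma(\varepsilon):=\{\varepsilon\mathfrak d_0+(1-\varepsilon)\nu:\nu\in\mathcal M_1(\mathbb R)\},\qquad\overline\Gamma(\varepsilon):=\{\varepsilon\mathfrak d_0+(1-\varepsilon)\nu:\nu\in\mathcal M_{\le1}(\mathbb R)\}.$$

The rule $x\mapsto x$ has constant risk $m_p:=\mathbb E|Z|^p$, where $Z\sim N(0,1)$. For a finite measure $\pi$, the most the Statistician can gain over this rule is

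$$J(\pi):=m_p\,\pi(\mathbb R)-B_\Delta(\pi).$$

The function $G_p:=m_p-J$ agrees with $B_\Delta$ on probability measures. It is the extension introduced in Delatte (2026).

### 3.1 A pointwise formula for the Bayes risk under $L^p$ loss

To record the gain from playing $x+t$ instead of $x$ at the observation $x$, we define

$$k(u,t):=(|u|^p-|u+t|^p)\,\phi(u),\qquad K_\pi(x,t):=\int_{\mathbb R}k(x-\theta,t)\,d\pi(\theta),\qquad j_\pi(x):=\sup_{t\in\mathbb R}K_\pi(x,t).$$

Each $k(\cdot,t)$ is integrable and belongs to $C_0(\mathbb R)$. Each $K_\pi(x,\cdot)$ is finite and concave, hence continuous, and it vanishes at $0$. In particular $j_\pi\ge0$, and $j_\pi$ is measurable since the supremum can be taken over rational $t$.

**Lemma 3.1.** *For every finite measure $\pi$, we have $J(\pi)=\int_{\mathbb R}j_\pi(x)\,dx$. Moreover, $J$ is vaguely lower semi-continuous on $\mathcal M_{\le1}(\mathbb R)$.*

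*Proof.* Let $L(x,a):=\int\ell_p(a,\theta)\phi(x-\theta)\,d\pi(\theta)$. By Tonelli's theorem, $B(\delta,\pi)=\iint L(x,a)\,d\delta(x,a)\,dx$ and $\int L(x,x)\,dx=m_p\pi(\mathbb R)$. Since $L(x,x+t)=L(x,x)-K_\pi(x,t)$, the function $j_\pi$ is finite and $\inf_aL(x,a)=L(x,x)-j_\pi(x)$. Hence $B(\delta,\pi)\ge m_p\pi(\mathbb R)-\int j_\pi$ for every rule $\delta$. Given $\eta>0$, let $t(x)$ be the first rational, in a fixed enumeration, with $K_\pi(x,t)\ge j_\pi(x)-\eta\phi(x)$. The measurable rule $x\mapsto x+t(x)$ attains the bound up to $\eta$, which proves the formula.

If $\pi_n\to\pi$ vaguely, then $K_\pi(x,t)=\lim_nK_{\pi_n}(x,t)\le\liminf_nj_{\pi_n}(x)$ for all $x$ and $t$. It remains to take the supremum over $t$ and apply Fatou's lemma. □

**Lemma 3.2.** *The following statements hold:*

1. *$\int_{\mathbb R}k(u,t)\,du<0$ for every $t\ne0$;*
2. *$J(N(0,n^2))=O(n^{-2})$ as $n\to\infty$;*
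3. *$J(\pi)>0$ for every finite measure $\pi\ne0$.*

*Proof.* By convexity, $|u+t|^p+|u-t|^p\ge2|u|^p$, and for $t\neq0$ the inequality is strict near $u=0$. Integrating against the even density $\phi$ gives (1).

Under the prior $N(0,n^2)$, the posterior is normal with variance $(1+n^{-2})^{-1}$, and by (1) its mean is the best action. Thus $J(N(0,n^2))=m_p\big(1-(1+n^{-2})^{-p/2}\big)$, which gives (2).

If $J(\pi)=0$, then $t=0$ maximizes $K_\pi(x,\cdot)$ for a.e. $x$. When $x$ is not one of the countably many atoms of $\pi$, we can differentiate at $t=0$ under the integral. Indeed, for $|t|\le1$ the difference quotients of $k(u,\cdot)$ are dominated by the bounded function $p(|u|+1)^{p-1}\phi(u)$. Hence $\int\psi(x-\theta)\,d\pi(\theta)=0$ for a.e. $x$, where $\psi(u):=\operatorname{sgn}(u)|u|^{p-1}\phi(u)$ is odd and integrable. Integrating over $x>0$ and using Fubini's theorem, we get

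$$\int_{\mathbb R}\int_{|\theta|}^\infty\psi(u)\,du\,d\pi(\theta)=0 .$$

The inner integral is positive, so $\pi=0$. This gives (3). □

### 3.2 Existence of maximin sparse priors

The key observation is a comparison of two rates. Adding a Gaussian of width $n$ to a prior offers the Statistician a new gain of order $n^{-2}$. However, it charges her an amount of order $n^{-1}$ for the moves away from $x$ that produced her previous gain.

**Proposition 3.3.** *Let $\pi\ne0$ be a finite measure, let $\alpha>0$, and put $\nu_n:=\alpha N(0,n^2)$. Then $J(\pi+\nu_n)<J(\pi)$ for all large $n$.*

*Proof.* Since $K_{\pi+\nu_n}=K_\pi+K_{\nu_n}$, the function $d_n:=j_\pi+j_{\nu_n}-j_{\pi+\nu_n}$ is non-negative. Fix $x$ with $j_\pi(x)>0$, and choose $\eta>0$ such that

$$K_\pi(x,t)\le j_\pi(x)/2\qquad\text{for }|t|\le\eta.\tag{3.2.1}$$

By dominated convergence and Lemma 3.2(1),

$$nK_{\nu_n}(x,\pm\eta)=\alpha\int_{\mathbb R}k(x-\theta,\pm\eta)\,\phi(\theta/n)\,d\theta\ \longrightarrow\ \alpha\phi(0)\int_{\mathbb R}k(u,\pm\eta)\,du<0 .$$

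As $K_{\nu_n}(x,\cdot)$ is concave and vanishes at $0$, there is thus $c=c(x)>0$ such that, for all large $n$,

$$K_{\nu_n}(x,t)\le-c/n\qquad\text{for }|t|\ge\eta.\tag{3.2.2}$$

Together, (3.2.1) and (3.2.2) give

$$j_{\pi+\nu_n}(x)\le\max\{j_\pi(x)/2+j_{\nu_n}(x),\ j_\pi(x)-c/n\},$$

and so $d_n(x)\ge\min\{j_\pi(x)/2,\,c/n\}$. Therefore $\liminf_nnd_n>0$ on the set $\{j_\pi>0\}$, which has positive Lebesgue measure by Lemma 3.2(3). By Lemma 3.1 and Fatou's lemma,

$$\liminf_{n\to\infty}\,n\big(J(\pi)+J(\nu_n)-J(\pi+\nu_n)\big)>0 .$$

Since $nJ(\nu_n)=\alpha nJ(N(0,n^2))\to0$ by Lemma 3.2(2), the result follows. □

The next statement contains Proposition 4.13 and Corollary 4.14 in Delatte (2026).

**Corollary 3.4** (Existence)**.** *Let $p\in[1,+\infty)$ and $\varepsilon\in(0,1)$. The function $G_p$ has a maximizer on $\overline\Gamma(\varepsilon)$. Every maximizer $\pi^*$ is a probability measure and is a maximin prior over $\Gamma(\varepsilon)$.*

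*Proof.* By Helly's theorem, every sequence in $\overline\Gamma(\varepsilon)$ has a subsequence converging vaguely in $\overline\Gamma(\varepsilon)$. By Lemma 3.1, $J=m_p-G_p$ thus attains its minimum on this set. Any minimizer $\pi^*$ is non-zero since $\varepsilon>0$. If $\alpha:=1-\pi^*(\mathbb R)$ were positive, then $\pi^*+\alpha N(0,n^2)$ would belong to $\Gamma(\varepsilon)$ and, by Proposition 3.3, would have a smaller value of $J$ for large $n$. Hence $\pi^*\in\Gamma(\varepsilon)$. It is maximin because $G_p=B_\Delta$ on $\Gamma(\varepsilon)$. □

*Reference.* Optimizing over subprobability measures and then excluding a loss of mass is the strategy of Bickel and Collins (1983) and Delatte (2026). For $p=2$, $J(\pi)$ is the Fisher information of $\pi*N(0,1)$, and obtaining semi-continuity from a representation as a supremum is an idea of Huber (1964). The comparison of the rates $n^{-1}$ and $n^{-2}$ for wide Gaussian priors is the idea behind the admissibility proof of Blyth (1951). We apply it directly to the Bayes risk, without passing through a minimax rule. Using a strict inequality to prevent mass from escaping is in the spirit of Lions (1984).

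**Remark 3.1.** Conditions (A1)–(A3) hold here with $\Gamma=\Gamma(\varepsilon)$ and $P_0$ the Lebesgue measure. The constant sequence $\pi^*$ is maximizing, and any function is upper semi-continuous at a maximizer. By Proposition 2.3, $\pi^*$ therefore forms a saddle point with a $\Gamma(\varepsilon)$-minimax rule.

**Remark 3.2.** The atom at zero serves only to ensure that $\pi^*\ne0$. The same proof gives a maximin prior over $\{\varepsilon\mu+(1-\varepsilon)\nu:\nu\in\mathcal M_1(\mathbb R)\}$ for any fixed $\mu\in\mathcal M_1(\mathbb R)$. Lemma 3.1 alone shows that $B_\Delta$ is weakly upper semi-continuous on $\mathcal M_1(\mathbb R)$. It thus gives a maximin prior over any non-empty weakly compact class, such as the moment classes of Donoho and Johnstone (1994) treated in Corollary 4.9 of Delatte (2026).

## Appendix A Notations, conventions, and standard facts

The notation follows Delatte (2026). The parameter space $\Theta$ is Polish. The sets of positive Radon, probability, and subprobability measures on it are $\mathcal M_+(\Theta)$, $\mathcal M_1(\Theta)$, and $\mathcal M_{\le1}(\Theta)$. We write $\mathfrak d_x$ for the Dirac measure at $x$, $\phi$ for the standard normal density, and $\mathbb R\cup\{\infty\}$ for the one-point compactification of the line. Weak convergence of measures is tested on bounded continuous functions, and vague convergence on continuous functions with compact support. The space $C_0(\mathbb R)$ consists of the continuous functions vanishing at infinity.

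The set $\mathcal D$ of decision rules consists of all Markov kernels from $\mathcal X$ to $\mathcal A$, and rules that agree $P_0$-a.e. are identified. The regular topology is the coarsest one on $\mathcal D$ for which the maps

$$\delta\mapsto\int_{\mathcal X}\int_{\mathcal A}f(x)c(a)\,d\delta(x,a)\,dP_0(x),\qquad f\in L^1(\mathcal X,P_0),\ c\in C(\mathcal A),$$

are continuous. The loss is jointly measurable with values in $[0,+\infty]$. Risk functions are understood to be measurable in $\theta$, as the definition of $B$ requires. A rule is Γ-minimax if it minimizes $\sup_{\pi\in\Gamma}B(\cdot,\pi)$ over $\Delta$.

Besides Fatou's lemma, dominated convergence, and the Fubini–Tonelli theorem, we use the following facts – see Folland (1999) and Bauer (2011).

1. An $L^2$ space is complete, and a sequence converging in $L^2$ has a subsequence converging almost everywhere to the same limit.
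2. If $\mathcal A$ is a compact metric space, then $C(\mathcal A)$ is separable, and every positive linear functional on $C(\mathcal A)$ sending $\mathbf 1$ to $1$ is the integral against a unique Borel probability measure (Riesz).
3. A family of Borel probability measures $\delta(x,\cdot)$ on such a space is a Markov kernel if $x\mapsto\int c(a)\,d\delta(x,a)$ is measurable for every $c\in C(\mathcal A)$ (monotone class theorem).
4. If probability measures $\mu_n$ on a metric space converge weakly to $\mu$, then $\int f\,d\mu\le\liminf_n\int f\,d\mu_n$ for every lower semi-continuous $f$ with values in $[0,+\infty]$ (Portmanteau).
5. The vague topology on $\mathcal M_{\le1}(\mathbb R)$ is metrizable, and every sequence has a convergent subsequence (Helly). On this set, vague convergence implies the convergence of the integrals of all functions in $C_0(\mathbb R)$.
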